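# Optimal finite convergence to sharp minima under persistent gradient noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact proximal gradient method is known to reach a weak sharp minimum in $\mathcal O(\kappa)$ iterations when the gradient noise stays below one fifth of the sharpness modulus $\sigma$. Here $\kappa=LD/\sigma$, $L$ is the smoothness constant and $D$ bounds the initial distance to the optimal set. We treat every noise level $(1-\varepsilon)\sigma$ with $0<\varepsilon\le1$. For a unique sharp minimizer and $\kappa$ above an absolute constant, we prove that the optimal deterministic number of iterations is $\Theta\big(\kappa\ln(1+1/\sqrt{\kappa\varepsilon})\big)$. For arbitrary sets of weak sharp minima we give an accelerated method that terminates for every $\varepsilon>0$ and has the optimal order $\sqrt{\kappa/\varepsilon}$ whenever $\kappa\varepsilon\ge1$.

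*Keywords:* Inexact gradients, Sharp minima, Finite convergence, Acceleration, Oracle complexity

## 1. Introduction

Consider the composite problem

$$F^*=\min_{x\in\mathbf R^n}\;F(x):=f(x)+h(x).\tag{1}$$

The function $f$ is convex with $L$-Lipschitz gradient on $\mathbf R^n$, and $h$ is proper, closed and convex. The optimal set $X^*$ is assumed to be a nonempty set of weak sharp minima [2] with modulus $\sigma>0$:

$$F(x)\ge F^*+\sigma\,\mathrm{dist}_{X^*}(x)\qquad\forall x.\tag{2}$$

A method may evaluate the proximal operator of $h$, but it sees $f$ only through vectors $g(x)$ with

$$\|g(x)-\nabla f(x)\|\le\delta.\tag{3}$$

The errors may be adversarial and need not vanish. Given a starting point $u^0$ with $\mathrm{dist}_{X^*}(u^0)\le D$, we ask how many iterations are needed to produce an exact minimizer. Throughout,

$$\nu=\sigma-\delta,\qquad\varepsilon=\nu/\sigma,\qquad\kappa=LD/\sigma.$$

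Finite termination of exact proximal methods under (2) is classical [2, 6]. Noisy subgradient methods converge, in general only asymptotically, when $\delta<\sigma$ [8, 14]. Pătraşcu and Irofti [13] found the analogous threshold for the inexact proximal point algorithm, which needs approximate proximal points of the whole of $F$. The closest work is that of Pătraşcu [12, Theorem 3 and Corollary 5]. It shows that the Inexact Proximal Gradient Method (IPGM) with stepsize $1/L$ reaches $X^*$ in $\mathcal O(\kappa)$ iterations if $\delta<\sigma/5$. Restarting an accelerated method [9, 15] yields the order $\sqrt\kappa$ for exact gradients. The error bounds of [16] carry that argument over to (3), but only when $\delta$ is a small enough fraction of $\sigma$.

We cover the full range $\delta<\sigma$ and prove lower bounds. For a unique minimizer, the optimal number of iterations has the order

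$$\Phi(\kappa,\varepsilon)=\kappa\ln\Big(1+\frac1{\sqrt{\kappa\varepsilon}}\Big)\asymp\begin{cases}\sqrt{\kappa/\varepsilon},&\kappa\varepsilon\ge1,\\ \kappa\ln\dfrac{2}{\kappa\varepsilon},&\kappa\varepsilon\le1.\end{cases}\tag{4}$$

In the first regime the same is true for arbitrary $X^*$. By comparison, IPGM needs order $\kappa/\varepsilon$ iterations. Thus acceleration survives at every noise level below $\sigma$, and for a unique minimizer the cost of approaching the threshold is only logarithmic. Corollary 9 gives the precise statement.

**Notations and preliminaries.** We write $\pi_X$ for the projection onto a closed convex set $X$, and abbreviate $\pi=\pi_{X^*}$, $d=\mathrm{dist}_{X^*}$ and $[t]_+=\max\{t,0\}$. The proximal operator and the IPGM update are

$$\mathrm{prox}_{h,a}(x)=\arg\min_z\;h(z)+\tfrac1{2a}\|z-x\|^2,\qquad\mathcal T(x;\alpha)=\mathrm{prox}_{h,\alpha}(x-\alpha g(x)).$$

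For all $x,y$ we have [11, Theorem 2.1.5]

$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2.\tag{5}$$

In particular, $I-\alpha\nabla f$ is nonexpansive for $0<\alpha\le2/L$.

An *iteration* consists of at most one call of $g$ and at most one proximal evaluation, at points and stepsizes chosen by the method. Methods know $L,\sigma,\delta,D$. Unless stated otherwise, $0\le\delta<\sigma$.

## 2. Inexact Accelerated Proximal Gradient Method

We first observe that all the sharpness of $F$ comes from $h$, up to a linear term. This is the composite form of facts due to Mangasarian [7] and to Burke and Ferris [2]. Fix $x^*\in X^*$, put $c=\nabla f(x^*)$, and split $F-F^*=B+H$ with

$$B(x)=f(x)-f(x^*)-\langle c,x-x^*\rangle,\qquad H(x)=h(x)-h(x^*)+\langle c,x-x^*\rangle.$$

**Lemma 1.** *The functions $B,H$ are nonnegative and vanish on $X^*$. Moreover, $\nabla f=c$ on $X^*$, and $H\ge\sigma d$. If $a>0$ and $z^+=\mathrm{prox}_{h,a}(z-av)$, then*

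$$a\langle v-c,z^+-p\rangle+a\sigma d(z^+)\le\langle z-z^+,z^+-p\rangle\qquad\forall p\in X^*.\tag{6}$$

*Proof.* Since $-c\in\partial h(x^*)$, we have $H\ge0$. By (5), $B(x)\ge\|\nabla f(x)-c\|^2/(2L)$. As $B+H=0$ on $X^*$, both terms vanish there and $\nabla f=c$ there.

Let $x\in\mathrm{dom}\,h$, $0<t\le1$ and $x_t=\pi(x)+t(x-\pi(x))$, so that $d(x_t)=td(x)$. By (2), (5) and convexity of $H$,

$$\sigma td(x)\le B(x_t)+H(x_t)\le\tfrac L2t^2d(x)^2+tH(x).$$

Dividing by $t$ and letting $t\to0$ gives $H\ge\sigma d$.

Finally, $(z-z^+)/a-(v-c)$ belongs to $\partial H(z^+)$. Its inner product with $z^+-p$ is therefore at least $H(z^+)\ge\sigma d(z^+)$, which is (6). $\square$

**Lemma 2.** *For all $z,v\in\mathbf R^n$, $a>0$ and $0<\alpha\le2/L$:*

$$\begin{aligned}(i)\quad&d(\mathrm{prox}_{h,a}(z-av))\le[\,d(z)-a(\sigma-\|v-c\|)\,]_+,\\(ii)\quad&d(\mathcal T(z;\alpha))\le[\,d(z)-\alpha\nu\,]_+.\end{aligned}$$

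*Proof.* Take $p=\pi(z^+)$ in (6). Since $\langle\pi(z)-p,z^+-p\rangle\le0$, the right side is at most $d(z)d(z^+)-d(z^+)^2$. If $d(z^+)>0$, division by $d(z^+)$ gives $(i)$. Otherwise $(i)$ is trivial.

The map $I-\alpha\nabla B$ is nonexpansive and fixes every point of $X^*$. Hence $z'=z-\alpha\nabla B(z)$ satisfies $d(z')\le d(z)$. Applying $(i)$ to $z'$ and $v=c+g(z)-\nabla f(z)$ gives $(ii)$. $\square$

By $(ii)$, IPGM enters $X^*$ within $\lceil D/(\alpha\nu)\rceil$ iterations and stays there, in analogy with the proximal point bound of [13]. This count is attained for $f=0$, $h=\sigma|\cdot|$, $g\equiv-\delta$ and $u^0=D$. So IPGM with $\alpha\le2/L$ cannot beat $\kappa/(2\varepsilon)$.

To go faster we use the accelerated step of Auslender and Teboulle [1] and Tseng [17]. For $\theta\in(0,1]$ and $a>0$, define $(x^+,z^+)=\mathcal S(x,z;\theta,a)$ by

$$y=(1-\theta)x+\theta z,\qquad z^+=\mathrm{prox}_{h,a}(z-ag(y)),\qquad x^+=(1-\theta)x+\theta z^+.$$

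Our potential contains $B$ in place of the usual $F-F^*$. This leaves $H(z^+)$ free to absorb the noise at the point where the noise acts. Put $\bar\delta=0$ if $X^*$ is known to be a singleton, and $\bar\delta=\delta$ otherwise.

**Lemma 3.** *Let $La\theta\le\eta$, and put $\Delta=\nabla f(y)-c$, $e=g(y)-\nabla f(y)$, $w=\|z^+-z\|^2$ and*

$$G=\tfrac a\theta\big(B(x^+)-(1-\theta)B(x)\big).$$

*For every $p\in X^*$ and every $\tau\in[0,1]$ with $\tau a\bar\delta\le d(z^+)$:*

$$\begin{aligned}(i)\quad&G+\tfrac a{2L}\|\Delta\|^2\le a\langle\Delta,z^+-p\rangle+\tfrac\eta2w,\\(ii)\quad&G+\tfrac a{2L}\|\Delta\|^2+a\big(\sigma d(z^+)+\langle e,z^+-p\rangle\big)\le\langle z-z^+,z^+-p\rangle+\tfrac\eta2w,\\(iii)\quad&G+a\nu d(z^+)+\tfrac{\tau-\eta}2w\le\tfrac12d(z)^2-\tfrac12d(z^+)^2.\end{aligned}$$

*Proof.* The upper bound in (5) gives

$$B(x^+)\le(1-\theta)\big[B(y)+\langle\Delta,x-y\rangle\big]+\theta\big[B(y)+\langle\Delta,p-y\rangle\big]+\theta\langle\Delta,z^+-p\rangle+\tfrac{L\theta^2}2w.$$

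The first bracket is at most $B(x)$. The second is at most $-\|\Delta\|^2/(2L)$, by (5) and Lemma 1. This proves $(i)$. Adding (6) with $v-c=\Delta+e$ proves $(ii)$.

For $(iii)$, let $\xi=z-\pi(z)$, $\xi^+=z^+-\pi(z^+)$ and $\chi=\pi(z^+)-\pi(z)$. Choose $p=\pi(z^+)-\tau\chi\in X^*$, and put

$$J=\langle\xi^+,\chi\rangle+\tfrac\tau2\|\chi\|^2.$$

The projection inequality gives $J\ge0$. Since $z^+-z=\xi^+-\xi+\chi$ and $z^+-p=\xi^++\tau\chi$, expansion yields

$$\langle z-z^+,z^+-p\rangle=\tfrac12\|\xi\|^2-\tfrac12\|\xi^+\|^2-\tfrac\tau2w-\tfrac{1-\tau}2\|\xi^+-\xi\|^2-J.\tag{7}$$

We claim that

$$a\delta\|z^+-p\|\le a\delta d(z^+)+J.\tag{8}$$

This is clear if $\chi=0$ or $\tau\delta=0$. Otherwise $\bar\delta=\delta$ and $d(z^+)\ge\tau a\delta>0$. Then (8) follows from

$$\|z^+-p\|=\sqrt{d(z^+)^2+2\tau J}\le d(z^+)+\tau J/d(z^+).$$

Inserting (7) and (8) into $(ii)$ and using $\|e\|\le\delta$ proves $(iii)$. $\square$

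When $X^*$ is not a singleton, noise can push the iterates along $X^*$, and the coefficient $\tau-\eta$ can be negative. This happens only near $X^*$. If the iterates move a lot, the following restart scheme therefore averages them with weights proportional to their squared steps.

> **Algorithm 1:** Restarted inexact accelerated method
>
> **Data:** a point $u$ and a radius $R$.
>
> **While** $LR>\nu$:
>
> 1. Set $N=\big\lceil\max\{8(LR/\nu)^{1/2},\,6(LR\bar\delta/\nu^2)^{1/3}\}\big\rceil$, $\eta=8LR/(\nu N^2)$ and $x^0=z^0=u$.
> 2. For $k=1,\dots,N$, compute $(x^k,z^k)=\mathcal S\big(x^{k-1},z^{k-1};\frac2{k+1},\frac{\eta k}{2L}\big)$ and $\lambda_k=\eta\|z^k-z^{k-1}\|^2/R^2$.
> 3. If $\sum_{k\le N}\lambda_k<1$, set $u:=x^N$. Otherwise let $m$ be the first index with $\sum_{k\le m}\lambda_k\ge1$, reduce $\lambda_m$ so that this sum equals $1$, and set $u:=\sum_{k\le m}\lambda_kz^k$.
> 4. Set $R:=R/2$.
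>
> **Return** $\mathcal T(u;1/L)$.

**Theorem 4.** *Algorithm 1 with data $(u,R)$ performs at most*

$$1+31\sqrt{\frac{LR}{\sigma-\delta}}+30\Big(\frac{LR\bar\delta}{(\sigma-\delta)^2}\Big)^{1/3}$$

*iterations. If $d(u)\le R$, it returns a point of $X^*$.*

*Proof.* We show that one pass of the loop turns $d(u)\le R$ into $d(u)\le R/2$. Note that $\eta\le1/8$. Put

$$a_k=\frac{\eta k}{2L},\qquad A_k=\sum_{i\le k}a_i=\frac{\eta k(k+1)}{4L},\qquad d_k=d(z^k).$$

For $\theta_k=2/(k+1)$ we have $a_k/\theta_k=A_k$ and $La_k\theta_k\le\eta$. Let $\rho=\max\{2R,a_N\bar\delta\}$. The value $\tau_k=\min\{1,d_k/\rho\}$ is admissible in Lemma 3$(iii)$, so

$$A_kB(x^k)+\tfrac12d_k^2+\nu a_kd_k+\tfrac{R^2}2\Big(\frac{\tau_k}\eta-1\Big)\lambda_k\le A_{k-1}B(x^{k-1})+\tfrac12d_{k-1}^2.\tag{9}$$

Summing over $k\le j$ gives

$$d_j^2+2\nu\sum_{k\le j}a_kd_k+\frac{R^2}\eta\sum_{k\le j}\tau_k\lambda_k\le R^2\Big(1+\sum_{k\le j}\lambda_k\Big).\tag{10}$$

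Suppose first that $\sum_{k\le N}\lambda_k<1$. We have $x^N=A_N^{-1}\sum_ka_kz^k$ and $\nu A_N\ge2R$. Convexity of $d$ and (10) give $d(x^N)\le R^2/(\nu A_N)\le R/2$.

In the other case, (10) shows that $d_j\le\sqrt2R<\rho$ for $j<m$, so $\tau_j=d_j/\rho$ for these $j$. From now on $\lambda_m$ denotes the reduced weight.

- If $\tau_m\ge\eta$, reducing $\lambda_m$ preserves (9). Thus (10) holds for $j=m$ with right side $2R^2$. It follows that $\tau_m=d_m/\rho$ and $\sum_{k\le m}\lambda_kd_k\le2\eta\rho$.
- If $\tau_m<\eta$, then $d_m<\eta\rho$. Also, (10) with $j=m-1$ gives $\sum_{k<m}\lambda_kd_k\le\eta\rho(2-\lambda_m)$. Again $\sum_{k\le m}\lambda_kd_k\le2\eta\rho$.

By convexity and the choice of $N$, the new point satisfies

$$d(u)\le2\eta\rho=\max\Big\{4\eta R,\ \frac{64LR^2\bar\delta}{\nu^2N^3}\Big\}\le\frac R2.$$

When the loop ends we have $d(u)\le\nu/L$, so the output lies in $X^*$ by Lemma 2$(ii)$.

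Since $LR>\nu$ inside the loop, a pass costs at most $9(LR/\nu)^{1/2}+6(LR\bar\delta/\nu^2)^{1/3}$ iterations. The radius is halved at each pass. The count follows from $9/(1-2^{-1/2})<31$ and $6/(1-2^{-1/3})<30$. $\square$

## 3. Extrapolation near the Noise Threshold

In this section $X^*=\{x^*\}$, $\bar\delta=0$ and $\kappa\ge1$. Lemma 2 has two useful consequences:

- By $(ii)$, $\mathcal T(u;1/L)=u$ if and only if $u=x^*$. Optimality can thus be tested despite the noise.
- By $(i)$, any vector $\hat c$ with $\|\hat c-c\|\le\delta$ yields $x^*$ in one proximal step with stepsize $D/\nu$.

The idea for finding $\hat c$ is that noise can slow the method only by pointing consistently along the direction of $x^*$. The displacement of the iterates then carries information about that direction, and can be used to correct the observed gradients. Set

$$a=\frac{2D}\sigma,\quad\theta=\frac1{4\kappa},\quad\Lambda=52\kappa,\quad Q=\frac\Lambda{\Lambda-1},$$

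$$K=\Big\lceil\Lambda\ln\Big(1+\frac1{\kappa\varepsilon}\Big)\Big\rceil,\quad M=K+\lceil3\kappa\rceil,\quad R_*=32\kappa\varepsilon D.$$

> **Algorithm 2:** Inexact accelerated method with extrapolation
>
> 1. Starting from $(u^0,u^0)$, apply $\mathcal S\big(\cdot,\cdot\,;\frac2{k+1},\frac k{4L}\big)$ for $k=1,\dots,\lceil8\kappa\rceil$. Call the result $(x^0,z^0)$.
> 2. For $k=0,\dots,M-1$, compute $(x^{k+1},z^{k+1})=\mathcal S(x^k,z^k;\theta,a)$. Let $g^k$ be the inexact gradient used in this step.
> 3. Run Algorithm 1 with data $(z^M,R_*)$. If its output $u$ satisfies $\mathcal T(u;1/L)=u$, **return** $u$.
> 4. Otherwise **return** $\mathrm{prox}_{h,D/\nu}\big(u^0-\frac D\nu\hat c\big)$, where
> $$\hat c=\sum_{k=0}^{K-1}\omega_k\Big(g^k+\frac{z^{k+1}-z^M}a\Big),\qquad\omega_k=\frac{Q^k}{(\Lambda-1)(Q^K-1)}.$$

The weights $\omega_k$ sum to one. We measure progress in step 2 by

$$r_k=\Big(\|z^k-x^*\|^2+a\big(\tfrac2\theta-1\big)B(x^k)\Big)^{1/2}.$$

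**Lemma 5.** *We have $D\ge r_0\ge r_1\ge\dots\ge r_M$. For $k<M$:*

*$(i)$ if $r_k\ge R_*$, then $r_k-r_{k+1}\ge\varepsilon D$;*

*$(ii)$ if $r_k>0$, then $\|a(g^k-c)+z^{k+1}-x^*\|\le a\sigma-r_k+\Lambda(r_k-r_{k+1})$.*

*Proof.* Sum Lemma 3$(iii)$ over step 1, with $\tau=1$ and $\eta=1/2$. For $j=\lceil8\kappa\rceil$ this gives

$$\frac{j(j+1)}{8L}B(x^0)+\frac12\|z^0-x^*\|^2\le\frac12D^2.$$

Since $j(j+1)/(8L)\ge8\kappa^2/L=a/\theta$, we obtain $r_0\le D$.

Now fix $k$, and let $\Delta,e,w$ be as in Lemma 3 for this step. Write

$$r=r_k,\quad\xi=z^{k+1}-x^*,\quad\ell=\|\xi\|,\quad q=\tfrac12(r_k^2-r_{k+1}^2),\quad s=q/\theta.$$

Since $La\theta=1/2$, Lemma 3$(ii)$ rearranges to

$$q\ge\tfrac a2\big(B(x^k)+B(x^{k+1})\big)+\tfrac a{2L}\|\Delta\|^2+a\big(\sigma\ell+\langle e,\xi\rangle\big)+\tfrac14w.\tag{11}$$

All four terms are nonnegative, so $\ell\le r_{k+1}\le r$. This proves monotonicity. Assume from now on that $r>0$. Then $q/r\le r_k-r_{k+1}$.

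We have $r^2-\ell^2=2q+a(2/\theta-1)B(x^{k+1})$, $a\sigma=2D$ and $\theta\le1/4$. Hence (11) gives

$$r^2-\ell^2\le4s,\qquad\|a\Delta\|^2\le s,\qquad2D\ell+\langle ae,\xi\rangle\le s/4.\tag{12}$$

In particular, $\ell\ge r-4s/r$ and $(r-\ell)^2\le4s$. Lemma 3$(i)$ and (11) also give

$$-\langle a\Delta,\xi\rangle\le\tfrac a\theta B(x^k)+\tfrac14w\le2s.\tag{13}$$

$(i)$ By (11), $q\ge a\nu\ell\ge a\nu\big(r-4q/(\theta r)\big)$. Since $4a\nu/\theta=R_*\le r$, this implies $2q\ge a\nu r$. Therefore $r_k-r_{k+1}\ge q/r\ge a\nu/2=\varepsilon D$.

$(ii)$ For $t>0$, the bound $\|ae\|\le2D$ and the last inequality in (12) give

$$\|ae+t\xi\|^2\le(2D-t\ell)^2+ts/2.\tag{14}$$

Put $\beta=2D/r\ge2$. With $t=\beta$, the right side of (14) is $\beta^2(r-\ell)^2+\beta s/2\le\frac{17}4\beta^2s$. Hence $\|ae+\beta\xi\|\le\frac52\beta\sqrt s$. Using this, (12), (13), and (14) with $t=1$, we obtain

$$\begin{aligned}\|a\Delta+ae+\xi\|^2&=\|ae+\xi\|^2+\|a\Delta\|^2+2\langle a\Delta,ae+\beta\xi\rangle-2(\beta-1)\langle a\Delta,\xi\rangle\\&\le(2D-\ell)^2+\tfrac s2+s+5\beta s+4(\beta-1)s\\&\le(2D-\ell)^2+9\beta s.\end{aligned}$$

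Because $2D-\ell\ge D$, taking square roots yields

$$\|a\Delta+ae+\xi\|\le2D-\ell+\frac{9s}r\le2D-r+\frac{13s}r.$$

Finally, $\Delta+e=g^k-c$ and $13s/r=\Lambda q/r\le\Lambda(r_k-r_{k+1})$. $\square$

**Theorem 6.** *Let $X^*=\{x^*\}$ and $\kappa\ge1$. Algorithm 2 returns $x^*$ after at most*

$$200\kappa+52\kappa\ln\Big(1+\frac1{\kappa\varepsilon}\Big)$$

*iterations.*

*Proof.* A point returned in step 3 has passed the optimality test, so it equals $x^*$. If $r_M\le R_*$, then $d(z^M)\le R_*$, and step 3 does return by Theorem 4.

It remains to treat step 4 when $r_M>R_*$. Put $T_k=r_k-r_M$. Lemma 5 gives $T_0\le D$ and $T_K\ge3\kappa\varepsilon D$. By Lemma 5$(ii)$ and $\|z^M-x^*\|\le r_M$,

$$a\|\hat c-c\|\le a\sigma+\sum_{k<K}\omega_k\big((\Lambda-1)T_k-\Lambda T_{k+1}\big)=a\sigma+\frac{T_0-Q^KT_K}{Q^K-1}.$$

Since $Q\ge\exp(1/\Lambda)$, we have $Q^K-1\ge1/(\kappa\varepsilon)$. The last fraction is therefore at most

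$$\kappa\varepsilon D-T_K\le-2\varepsilon D=-a\nu.$$

Thus $\|\hat c-c\|\le\delta$, and step 4 returns $x^*$ by Lemma 2$(i)$.

As $LR_*/\nu=32\kappa^2$, the call of Algorithm 1 costs at most $1+176\kappa$ iterations. The total is at most $\lceil8\kappa\rceil+M+176\kappa+3$, which is within the stated bound. $\square$

## 4. Lower Complexity Bound

We use the resisting oracle of Nemirovski and Yudin [10]. The smooth part of the hard instance has a gradient given by projection onto a polytope, a device from the lower bounds of Drori and of Drori and Taylor [3, 4, 5]. The additional task here is to keep the full sharpness $\sigma$ while an error of size $\delta<\sigma$ hides all the undiscovered coordinates.

**Theorem 7.** *Let $\kappa\ge300$ and*

$$N=1+\Big\lfloor\frac{\kappa}{16\sqrt{1+\kappa\varepsilon}}\ln\Big(2+\frac2{\kappa\varepsilon}\Big)\Big\rfloor.$$

*Consider a deterministic method that makes at most $N$ calls of $g$, and at most $T$ gradient and proximal calls in total, in dimension $n\ge N+T+2$. There is an instance of (1)–(3), with a unique minimizer and $d(u^0)\le D$, on which its output $\hat x$ satisfies $d(\hat x)\ge D/2$.*

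*Proof.* We may assume $u^0=0$. Put

$$b=\frac D2,\qquad\mu=\Big(\frac{\sigma^2}{b^2}+\frac{2L\nu}b\Big)^{1/2},\qquad\gamma=\frac{4\mu}L=\frac{8\sqrt{1+\kappa\varepsilon}}\kappa\le\frac12.$$

We have $\mu^2b/(L\nu)=2+2/(\kappa\varepsilon)$ and $1-\gamma\ge\exp(-2\gamma)$. With the choice of $N$, this gives

$$\frac\sigma b\le\mu\le\frac L8,\qquad\mu^2(1-\gamma)^{N-1}\ge\frac{L\nu}b.\tag{15}$$

*Step 1: the instance.* We first work in $\mathbf R^{N+1}$, with standard basis $\mathbf e_k$. Let $P_k$ be the projection onto $V_k=\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_k\}$, where $V_0=\{0\}$. Define

$$x^*=(\alpha_1,\dots,\alpha_N,b),\qquad\alpha_k=b\sqrt{\gamma(1-\gamma)^{k-1}},\qquad t_k=\|x^*-P_kx^*\|.$$

Then $D\ge t_0\ge\dots\ge t_N=b$ and $t_{N+1}=0$. Define $c$ by $c_i=-\sigma x_i^*/(t_{i-1}+t_i)$. Since $c_ix_i^*=-\sigma(t_{i-1}-t_i)$,

$$\langle c,P_kx^*-x^*\rangle=\sigma t_k\qquad(0\le k\le N+1).\tag{16}$$

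Let $h$ be the indicator function of the simplex $S=\mathrm{conv}\{P_kx^*:0\le k\le N+1\}$. Put $v_{N+1}=0$ and

$$v_k=-\mu\alpha_k\mathbf e_k-(I-P_k)\Big(c+\frac\delta{t_k}x^*\Big)\qquad(1\le k\le N).$$

With $\Gamma=\mathrm{conv}\{v_1,\dots,v_{N+1}\}$, let

$$f(x)=\langle c,x-x^*\rangle+\max_{v\in\Gamma}\Big\{\langle v,x-x^*\rangle-\frac{\|v\|^2}{2L}\Big\}.$$

This function is convex, and its gradient $\nabla f(x)=c+\pi_\Gamma(L(x-x^*))$ is $L$-Lipschitz. Since $0\in\Gamma$, we have $f(x^*)=0$ and $f(x)\ge\langle c,x-x^*\rangle$. By (16) and convexity of the norm, $\langle c,x-x^*\rangle\ge\sigma\|x-x^*\|$ on $S$. Hence (2) holds with $X^*=\{x^*\}$.

*Step 2: an inequality between the vertices of $\Gamma$.* Let $p_k=-\langle v_k,x^*\rangle$. Then $p_{N+1}=0$, and (16) gives $p_k=\mu\alpha_k^2-\nu t_k$ for $k\le N$. We claim that

$$\langle v_k-v_{k+1},v_i\rangle\le L(p_k-p_{k+1})\qquad(1\le i\le k\le N).\tag{17}$$

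For $i<l\le N$, the $l$-th coordinate of $v_i$ is $\alpha_l\big(\sigma/(t_{l-1}+t_l)-\delta/t_i\big)$, and both fractions lie in $[0,\mu]$. Hence $|(v_i)_l|\le\mu\alpha_l$ for all $l\le N$. Also $0\le(v_i)_{N+1}\le\sigma$.

Let $k<N$. The vector $v_k-v_{k+1}$ vanishes before coordinate $k$. Its coordinates $k$ and $k+1$ contribute at most $\mu^2\alpha_k^2+2\mu^2\alpha_{k+1}^2$ to the left side of (17). Its remaining part is $\delta(t_{k+1}^{-1}-t_k^{-1})(I-P_{k+1})x^*$. By (16),

$$\langle(I-P_{k+1})x^*,v_i\rangle=\sigma t_{k+1}-\delta t_{k+1}^2/t_i\le\sigma t_{k+1}.$$

Since $t_k-t_{k+1}\le\alpha_k^2/(2b)$, this part contributes at most $\sigma^2(t_k-t_{k+1})/t_k\le\mu^2\alpha_k^2/2$. So the left side of (17) is at most $\frac72\mu^2\alpha_k^2$. By (15), the right side is

$$L\mu\gamma\alpha_k^2-L\nu(t_k-t_{k+1})\ge\Big(4\mu^2-\frac{L\nu}{2b}\Big)\alpha_k^2\ge\frac72\mu^2\alpha_k^2.$$

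Let $k=N$. Then $v_N=-\mu\alpha_N\mathbf e_N+\nu\mathbf e_{N+1}$, and (15) gives $\mu\alpha_N^2\ge4\nu b$. Consequently

$$\langle v_N,v_i\rangle\le\mu^2\alpha_N^2+\nu\sigma\le\tfrac L8(\mu\alpha_N^2+\nu b)\le L(\mu\alpha_N^2-\nu b)=Lp_N.$$

This proves (17).

*Step 3: a gradient call reveals at most one coordinate.* Let $x\in V_{k-1}$ with $1\le k\le N$. Let $\bar v$ be the projection of $L(x-x^*)$ onto $\mathrm{conv}\{v_1,\dots,v_k\}$, and put $\zeta=L(x-x^*)-\bar v$. Then $\langle v_j-\bar v,\zeta\rangle\le0$ for $j\le k$.

For $k\le j\le N$, both $v_j$ and $v_{j+1}$ are orthogonal to $x$. So (17) gives

$$\langle v_{j+1}-v_j,\zeta\rangle=L(p_{j+1}-p_j)+\langle v_j-v_{j+1},\bar v\rangle\le0.$$

Thus $\langle v_j-\bar v,\zeta\rangle\le0$ for every $j$, which means that $\nabla f(x)=c+\bar v$. For $i\le k$, the vector $(I-P_k)(c+v_i)=-\delta(I-P_k)x^*/t_i$ has norm at most $\delta$. Therefore

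$$\|(I-P_k)\nabla f(x)\|\le\delta.$$

Define $g(x)=P_k\nabla f(x)$, where $k\in\{1,\dots,N\}$ is the smallest index with $x\in V_{k-1}$. If there is no such index, let $g(x)=\nabla f(x)$. Then (3) holds and $g(V_{k-1})\subset V_k$ for $k\le N$.

Proximal calls reveal no new coordinate. Indeed, $\mathrm{prox}_{h,a}=\pi_S$ for every $a$, and $P_kS\subset S$ implies $\pi_S(V_k)\subset V_k$.

*Step 4: rotation.* Let $U\in\mathbf R^{n\times(N+1)}$ have orthonormal columns $U_1,\dots,U_{N+1}$. Consider the instance with smooth part $f(U^\top x)$ and the indicator function of $US$. Its oracles are $Ug(U^\top x)$ and $U\pi_S(U^\top x)$. It satisfies (2) and (3), and its unique minimizer is $Ux^*$.

We choose $U$ while the method runs. At the $k$-th gradient call, choose $U_k$ orthogonal to the earlier columns and to all query points so far, including the current one. When the method stops, choose the remaining columns orthogonal to the earlier columns, to all query points and to $\hat x$. This is possible because $n\ge N+T+2$.

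By Step 3, each answer depends only on the columns already chosen. The answers are therefore consistent with the final instance. The column $U_{N+1}$ is among those chosen at the end, so

$$\|\hat x-Ux^*\|\ge\langle U_{N+1},Ux^*-\hat x\rangle=b=D/2.\qquad\square$$

**Remark 8.** *Theorem 7 remains true if each gradient call also returns the exact value of the smooth part, since that value depends only on $U^\top x$. The theorem also shows that additional proximal evaluations cannot replace gradient calls in high dimension.*

Let $\mathcal N$ be the least number of iterations within which, in every dimension, some deterministic method returns a point of $X^*$ on every instance of (1)–(3) with $d(u^0)\le D$. Define $\mathcal N_1$ in the same way for instances with a unique minimizer.

**Corollary 9.** *Let $\kappa\ge300$.*

*$(i)$ For every $0\le\delta<\sigma$,*

$$\tfrac1{33}\Phi(\kappa,\varepsilon)\le\mathcal N_1\le400\,\Phi(\kappa,\varepsilon).$$

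*$(ii)$ For every $0\le\delta<\sigma$,*

$$\mathcal N_1\le\mathcal N\le1+31(\kappa/\varepsilon)^{1/2}+30(\kappa/\varepsilon^2)^{1/3}.$$

*In particular, $\mathcal N=\Theta\big(\sqrt{LD/(\sigma-\delta)}\big)$ whenever $\kappa\varepsilon\ge1$.*

*$(iii)$ If $\delta\ge\sigma$, no method finds a minimizer on all instances.*

*Proof.* Put $t=\kappa\varepsilon$. Theorem 7 with $T=2N$ gives

$$\mathcal N_1>N\ge\frac{\kappa\ln(2+2/t)}{16\sqrt{1+t}}.$$

For $t\le1$, use $2+2/t\ge(1+t^{-1/2})^2$. For $t\ge1$, use $\ln(2+2/t)\ge\ln2$ and $(1+t)^{-1/2}\ge\ln(1+t^{-1/2})/\sqrt2$. In both cases $N\ge\Phi/33$.

For $t\ge1$ we have $\Phi\ge\sqrt{\kappa/\varepsilon}\,\ln2$, and Theorem 4 with $\bar\delta=0$ gives the upper bound in $(i)$. For $t\le1$ we have $\Phi\ge\kappa\ln2$ and $\kappa\ln(1+1/t)\le2\Phi$, and Theorem 6 gives it.

Part $(ii)$ follows from Theorem 4 and $(i)$, because $(\kappa/\varepsilon^2)^{1/3}\le(\kappa/\varepsilon)^{1/2}$ when $t\ge1$.

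For $(iii)$, let $h$ be the indicator function of $[-D,D]$, and take $u^0=0$ and $f(x)=\pm\sigma x$. Both instances satisfy (2) and admit the oracle $g\equiv0$, but their minimizers differ. $\square$

To summarize, $\delta<\sigma$ is the exact condition for finite termination under persistent noise, and (4) is the optimal cost of finding a unique sharp minimizer. One case remains open. When $X^*$ is not a singleton and $\kappa\varepsilon$ is small, our bounds leave a gap between $\kappa\ln(2/(\kappa\varepsilon))$ and $\kappa^{1/3}\varepsilon^{-2/3}$. It would also be useful to have lower bounds for randomized methods, and versions of Algorithms 1 and 2 that do not need the problem constants.
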